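# On Estimating Convolutions of Unknown Measures in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ and $Q$ be arbitrary probability measures on a finite group of order $N$, and suppose that $n$ observations from each are given. An oracle who knows one of the two measures can estimate $P*Q$ by convolving it with the empirical measure of the other. We construct an estimator that knows neither, and whose total variation risk is at most $C\sqrt{\log(nN)}$ times the sum of $n^{-1/2}$ and the Hellinger risks of the two oracles. The logarithmic factor cannot be improved in general. If $P$ and $Q$ are uniform on unknown sets, the Hellinger risks can be replaced by total variation risks. On groups whose order is a power of two and at least $n$, we deduce minimax rates, up to logarithms, over classes defined by mutual information. The oracle inequality carries over to densities on $\mathbb T^d$ that are $L^1$-Hölder of any positive order. For singular summands satisfying a Frostman condition, whose sum has an $L^1$-Hölder density, we obtain rates in which the codimension of the summands replaces $d$.

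**Keywords** Convolutions · Total variation · Oracle inequality · Random signed measure · Mutual information

**Mathematics Subject Classification** Primary 62G07 · 60B15 · Secondary 62C20 · 60B20

## 1 Introduction

Let $Y$ and $Z$ be independent random elements of a group $G$, with laws $P$ and $Q$, so that $X=YZ$ has law $f=P*Q$. Samples from $P$ and $Q$ can be far more informative about $f$ than a sample from $f$ itself. On Euclidean space, Frees [5], Schick and Wefelmeyer [13, 14] and Giné and Mason [6] showed that the density of a sum can be estimated at rate $n^{-1/2}$. See also [2] for $L^2$-rates. Nickl [12] derived such results from continuity properties of convolution on spaces of distributions. These results assume regularity of the summands: in dimension one, [12] and [14] work with smoothness of order greater than $1/2$.

The starting point of [12] is the simpler problem in which $Q$ is known. One can then use $P_n*Q$, where $P_n$ is the empirical measure. This estimator needs no smoothness and no tuning, and its total variation risk is understood for every pair of measures. It also appears as soft covering in information theory [7, 8], as the sampling step of Croot and Sisask [3], and in learning theory [4]. Roughly, it is accurate once $\log n$ exceeds the mutual information between $Y$ and $X$. The purpose of this paper is to find out how much of this survives when *both* measures are unknown and nothing is assumed about them.

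The obvious candidate $P_n*Q_n$ has at most $n^2$ atoms, so it fails whenever $f$ is spread over many more points. Smoothing it with a fixed kernel requires $f$ to be smooth in a known sense. This excludes even the uniform measure on an unknown subgroup, for which both oracles make no error at all.

A better idea is to use that, on a group of order $N$, convolution with $P_n-P$ has $\ell^2$ operator norm of order at most $\sqrt{(\log N)/n}$. This is the principle behind the Alon–Roichman theorem [1, 10]. It controls all kernels at once, but in the wrong norm. When $f$ takes values of very different sizes, total variation calls for a weighted $\ell^2$-norm, and the weights depend on $f$.

We therefore learn the weights from the data. The result (Theorem 1) is a single estimator $\hat f_n$ such that, for every finite group and all $P,Q$,
$$E\|\hat f_n-f\|_1\le C\sqrt{\log(nN)}\,\big(H_n+n^{-1/2}\big),$$
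where $H_n$ is the Hellinger risk of the oracles $P_n*Q$ and $P*Q_n$. If $\Delta_n$ is their total variation risk, the last factor may be replaced by $(\Delta_n+n^{-1/2})^{2/3}$ for all measures, and by $\Delta_n+n^{-1/2}$ for uniform measures on arbitrary sets. I do not know whether the exponent $2/3$ can always be raised to $1$. In the minimax sense it costs nothing: over classes defined by a tail bound on the information density, the estimator is within a logarithm of what is possible with $Q$ known (Theorem 2, for groups whose order is a power of two and at least $n$). The results are risk bounds, not limit theorems, and I do not claim that the estimator is efficiently computable.

Section 2 describes the oracles and proves the main tool, an inequality for the random signed measure $P_n-P$ that is localized in space and uniform in the kernel. It rests on Tropp's matrix Bernstein inequality [15]. Section 3 turns it into a procedure that improves any pilot estimate of $f$, and iterates this procedure. Alternating between estimating weights and sampling is an idea familiar from randomized linear algebra [11]. Section 4 contains the applications.

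## 2 Empirical Measures and Convolution Kernels

### 2.1 Notation and the Case of a Known Summand

Until Sect. 4.2, $G$ is a finite group, not necessarily commutative, with $N\ge2$ elements. Signed measures are identified with functions on $G$, and
$$\mu*\nu(x)=\sum_{yz=x}\mu(y)\nu(z).$$
Norms refer to counting measure, so $\|\cdot\|_1$ is the total variation norm. The letters $C,c$ denote positive absolute constants unless stated otherwise. Every statement about $P$ acting from the left has a mirror image about $Q$ acting from the right, obtained by passing to the opposite group.

Let $P_k$ and $Q_k$ be the empirical measures of i.i.d. samples $Y_1,\dots,Y_k\sim P$ and $Z_1,\dots,Z_k\sim Q$. The risks of the oracles are
$$\Delta_k=E\|P_k*Q-f\|_1+E\|P*Q_k-f\|_1,$$
$$H_k^2=E\big\|\sqrt{P_k*Q}-\sqrt f\big\|_2^2+E\big\|\sqrt{P*Q_k}-\sqrt f\big\|_2^2 .$$

**Definition 1** For real $k>0$ and $\sigma:G\to[0,\infty)$, put
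$$T_k(\sigma)=E\min\Big\{1,\frac{Q(Z)}{k\sigma(X)}\Big\},\qquad T_k'(\sigma)=E\min\Big\{1,\frac{P(Y)}{k\sigma(X)}\Big\},$$
where the minimum is $1$ if $\sigma(X)=0$. Let
$$F_k(\sigma)=\|\sigma\|_1+T_k(\sigma)+T_k'(\sigma),\qquad \Lambda_k=\inf_\Phi F_k(\Phi\circ f),$$
the infimum being over all concave nondecreasing $\Phi:[0,\infty)\to[0,\infty)$.

One should think of $\sigma(x)$ as the size of the error at $x$. The following lemma is a form of classical estimates for sums of independent variables, cf. [9]. Write
$$\theta_x(u)=\sum_{yz=x}P(y)Q(z)\min\{1,Q(z)/(ku)\},$$
so that $T_k(\sigma)=\sum_x\theta_x(\sigma(x))$.

**Lemma 1** *Let $k\ge1$ be an integer and $s(x)=k^{-1}E\big(\sum_{i\le k}Q(Y_i^{-1}x)^2\big)^{1/2}$. With $e(x)=E|P_k*Q(x)-f(x)|$, we have*
$$\max\{e(x)/2,\ f(x)/\sqrt k\}\le s(x)\le3e(x)+2f(x)/\sqrt k,\tag{1}$$
$$\theta_x(s(x))\le2s(x),\qquad s(x)\le u+\theta_x(u)\quad\text{for all }u\ge0.\tag{2}$$

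*Proof* Fix $x$ with $f(x)>0$, the other case being trivial. Put $\xi_i=Q(Y_i^{-1}x)$ and $R=k^{-1}(\sum\xi_i^2)^{1/2}$. Then $E\xi_i=f(x)$ and $ER=s(x)$.

Symmetrization gives $e(x)\le2s(x)$, and the Cauchy–Schwarz inequality gives $s(x)\ge f(x)/\sqrt k$. With independent random signs $\varepsilon_i$, Khintchine's inequality and desymmetrization give
$$s(x)\le\sqrt2\,E\Big|k^{-1}\sum\varepsilon_i\xi_i\Big|\le\sqrt2\,\big(2e(x)+f(x)/\sqrt k\big).$$
This proves (1).

Let $R'$ be $R$ with the first summand omitted. It is independent of $\xi_1$, and $kR\le\xi_1+kR'$. By symmetry and Jensen's inequality,
$$s(x)=E\frac{\xi_1^2}{kR}\ge E\frac{\xi_1^2}{\xi_1+ks(x)}\ge\frac12\theta_x(s(x)).$$
Splitting each $\xi_i$ at $ku>0$ gives
$$s(x)\le E[\xi_1;\xi_1>ku]+\big(E[\xi_1^2;\xi_1\le ku]/k\big)^{1/2}\le u+\theta_x(u).$$
For $u=0$, use $s(x)\le f(x)=\theta_x(0)$. □

Let $s'$ be the mirror image of $s$. By (2), every $\sigma$ satisfies $F_k(\sigma)\ge\max(\|s\|_1,\|s'\|_1)$, while $F_k(s+s')\le3\|s+s'\|_1$. Hence, by (1),
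$$c(\Delta_k+k^{-1/2})\le\inf_\sigma F_k(\sigma)\le C(\Delta_k+k^{-1/2}).\tag{3}$$
Thus $\Lambda_k$ is the oracle risk with the error profile restricted to concave nondecreasing functions of $f$.

We record two further facts. First, for real $k>0$ and $a\ge1$,
$$\lceil k\rceil^{-1/2}\le\Lambda_k\le\Lambda_{k/a}\le\sqrt a\,\Lambda_k.\tag{4}$$
The first inequality follows from (1), (2) and monotonicity in $k$. The last follows from $F_{k/a}(\sqrt a\,\sigma)\le\sqrt aF_k(\sigma)$.

Second, replacing $\Phi(t)$ by $\min\{\Phi(t),t\}$ increases each of $T_k$ and $T_k'$ by at most $\|\Phi\circ f\|_1$. At the cost of a factor $3$ we may therefore assume $\Phi(t)\le t$. We call such $\Phi$ *normalized*. A normalized $\Phi$ is $1$-Lipschitz and satisfies $\Phi(t/2)\ge\Phi(t)/2$.

**Proposition 1** *Let $k\ge1$ be an integer.*

1. *For all $P,Q$, we have $\Lambda_k\le C(H_k+k^{-1/2})$.*
2. *For all $P,Q$, we have $\Lambda_k\le C(\Delta_k+k^{-1/2})^{2/3}$.*
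3. *Let $b=\max(\|P\|_\infty,\|Q\|_\infty)$. If one of $P,Q$ is at least $b/\beta$ on its support, then $\Lambda_k\le C\sqrt\beta\,(\Delta_k+k^{-1/2})$.*

*Proof* For Part 1, put $a^2=\sum_{f>0}(s^2+s'^2)/f$. By Cauchy–Schwarz,
$$e(x)^2\le4f(x)\,E\big(\sqrt{P_k*Q(x)}-\sqrt{f(x)}\big)^2,$$
so (1) gives $a\le C(H_k+k^{-1/2})$. Also $\|s\|_1\le a$. By (2),
$$T_k(af)\le\sum_{f(x)>0}\Big(1+\frac{s(x)}{af(x)}\Big)\theta_x(s(x))\le4a.$$
The same holds for $T_k'$, whence $F_k(af)\le9a$.

For Part 2, take any $\sigma$ and put $a=F_k(\sigma)$. If $a>1$, then $\Lambda_k\le F_k(0)=2$. Otherwise, the set $\{\sigma>a^{1/3}f\}$ has $f$-measure at most $a^{2/3}$, and off this set $a^{2/3}f\ge a^{1/3}\sigma$. Hence $F_k(a^{2/3}f)\le4a^{2/3}$. Now apply (3).

For Part 3, let $\Phi(t)=\min\{t,\sqrt{bt/k}\}$. Since $P,Q\le b$,
$$F_k(\Phi\circ f)\le3\|\Phi\circ f\|_1.\tag{5}$$
On the other hand, for every $\sigma$,
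$$F_k(\sigma)\ge\sum_x\Big(\sigma(x)+f(x)\min\Big\{1,\frac b{\beta k\sigma(x)}\Big\}\Big)\ge\beta^{-1/2}\|\Phi\circ f\|_1 .$$
Apply (3) again. □

### 2.2 An Inequality That Is Uniform in the Kernel

Fix an integer $k\ge1$ and a number $\ell>0$, and put $m=k/\ell$. For a probability measure $R$, a set $U\subset G$ and a function $\nu:G\to\mathbb R$, define
$$[\nu]_{R,U}^2=\sum_{x\notin U}R*\nu^2(x)+\frac{\|\nu\|_2^2}m,$$
where $\nu^2$ is the pointwise square. In applications, $U$ will be the set on which $f$ is large. The next lemma says that fluctuations outside $U$ are governed by the part of the variance that falls outside $U$, provided we also pay for the size of $U$.

**Lemma 2** *Fix $U\subset G$. With probability at least $1-4Ne^{-\ell}$, the following hold simultaneously for all $\nu:G\to\mathbb R$ and all $S\subset G\setminus U$:*
$$\sum_{x\in S}|(P_k-P)*\nu(x)|\le10\Big(\frac{|S|+|U|}m\Big)^{1/2}[\nu]_{P_k,U},\tag{6}$$
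$$[\nu]_{P_k,U}\le\sqrt3\,[\nu]_{P,U}.\tag{7}$$

*Proof* Let $d(z)=P\{y:yz\notin U\}$ and $W=d+1/m$, and define $d_k,W_k$ in the same way from $P_k$. Then $[\nu]_{P,U}^2=\sum W\nu^2$ and $[\nu]_{P_k,U}^2=\sum W_k\nu^2$. By Bernstein's inequality, with probability at least $1-2Ne^{-\ell}$ we have at every $z$
$$|d_k-d|\le\sqrt{2d/m}+1/m\le d/2+2/m.$$
This gives $W_k\le3W$, which is (7), and also $W\le5W_k$.

We now choose a weight on the output side. Let $B=\{d<1/2\}$. Since $\sum_z(1-d(z))=|U|$, we have $|B|\le2|U|$. For $x\notin U$, put
$$V(x)=2+\sum_{y:\,y^{-1}x\in B}\frac{P(y)}{W(y^{-1}x)}.$$
For every $S\subset G\setminus U$,
$$\sum_{x\in S}V(x)\le2|S|+\sum_{z\in B}\frac{d(z)}{W(z)}\le2(|S|+|U|).\tag{8}$$

Consider the matrices
$$A_y(x,z)=\frac{1\{x=yz\}}{\sqrt{V(x)W(z)}},\qquad x\notin U,\ z\in G.$$
Each has at most one nonzero entry in every row and column. Hence $\|A_y\|\le\sqrt{m/2}$, and both $A_yA_y^T$ and $A_y^TA_y$ are diagonal. Since $1/W\le2$ off $B$, and $V\ge2$,
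$$E(A_YA_Y^T)(x,x)=\frac1{V(x)}\sum_y\frac{P(y)}{W(y^{-1}x)}\le1,\qquad E(A_Y^TA_Y)(z,z)\le\frac{d(z)}{2W(z)}\le1 .$$

We use Theorem 1.6 in [15]. It states that if $M_i$ are independent centered $d_1\times d_2$ matrices with $\|M_i\|\le R$, and if $\|\sum EM_iM_i^T\|$ and $\|\sum EM_i^TM_i\|$ are at most $v$, then
$$\Pr\Big(\Big\|\sum M_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$
Take $M_i=A_{Y_i}-EA_Y$, $R=\sqrt{2m}$, $v=k$ and $t=3k/\sqrt m$. We obtain $\|k^{-1}\sum M_i\|\le3/\sqrt m$ with probability at least $1-2Ne^{-\ell}$. Applied to the vector $\sqrt W\nu$, this gives
$$\sum_{x\notin U}\frac{|(P_k-P)*\nu(x)|^2}{V(x)}\le\frac9m\sum W\nu^2\le\frac{45}m[\nu]_{P_k,U}^2 .$$
Now (6) follows from (8) and Cauchy–Schwarz. □

The second lemma is deterministic. It converts inequalities of this kind into a total variation bound. The two profiles $\tau\le\sigma$ allow us to distinguish what has been learned about $f$ from what is true.

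**Lemma 3** *Let $0\le\tau\le\sigma$ be functions on $G$. Let $P'$ be a probability measure and $\mu=P-P'$. Suppose that*
$$\sum_{x\in S}|\mu*\nu(x)|\le35\Big(\frac{|S|+|U|}m\Big)^{1/2}[\nu]_{P,U}\tag{9}$$
*for all sets $U=\{\tau>t\}$ with $t>0$, all $S\subset G\setminus U$ and all $\nu$. Then*
$$\|\mu*Q\|_1\le2T_m(\sigma)+280\,\|\sigma\|_1^{1/2}\big(T_m(\tau)+1/m\big)^{1/2}.$$

*Proof* For $j\in\mathbb Z$, let
$$S_j=\{2^{j-1}<\sigma\le2^j\},\qquad U_j=\{\tau>2^j\},\qquad\nu_j=\min\{Q,m2^j\}.$$
The sets $S_j$ and $U_j$ are disjoint, and
$$\sum_j2^j(|S_j|+|U_j|)\le2\|\sigma\|_1+2\|\tau\|_1\le4\|\sigma\|_1.\tag{10}$$

Since $\mu*Q$ has total mass zero, its norm is twice that of its positive part. Since $P'\ge0$, we have for $x\in S_j$
$$\mu*Q(x)\le\mu*\nu_j(x)+\sum_{yz=x}P(y)Q(z)\,1\{Q(z)>m\sigma(x)\}.$$
Where $\sigma(x)=0$, the same holds without the first term. Therefore
$$\|\mu*Q\|_1\le2T_m(\sigma)+2\sum_j\sum_{x\in S_j}|\mu*\nu_j(x)|.\tag{11}$$

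For $q>0$ and $t\ge0$, summing geometric series gives
$$\sum_{j:\,2^j\ge t}\frac{\min\{q,m2^j\}^2}{m2^j}\le4q\min\Big\{1,\frac q{mt}\Big\}.$$
Use this with $q=Q(z)$, taking $t=\tau(yz)$ for the first term of $[\nu_j]_{P,U_j}^2$ and $t=0$ for the second. The result is
$$\sum_j\frac{[\nu_j]_{P,U_j}^2}{m2^j}\le4T_m(\tau)+\frac4m.\tag{12}$$
Insert (9) into (11) and apply Cauchy–Schwarz with (10) and (12). □

## 3 Convolutions of Two Unknown Measures

Let $n\ge2$ and $\ell=4\log(nN)$. We first define an *update*. It takes a probability measure $v$ on $G$, the pilot, together with $k$ observations from each of $P$ and $Q$. As before, $m=k/\ell$.

Let $\mathcal U(v)$ be the family of sets $\{v>t\}$, $t\ge0$. It has at most $N+1$ members. Let $\mathcal P$ be the set of probability measures $P'$ for which (6), with $P'$ in place of $P$, holds for all $U\in\mathcal U(v)$, all $S\subset G\setminus U$ and all $\nu$. This is a compact set that depends only on $v$ and the data, and it contains $P_k$. Let $\mathcal Q$ be its mirror image, built from $Q_k$. Choose $\hat Q\in\mathcal Q$ to minimize
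$$D(Q')=\max_{P'\in\mathcal P}\|(P_k-P')*Q'\|_1 .$$
The update of $v$ is $v^+=P_k*\hat Q$. It has the form of the oracle estimator, with the unknown kernel replaced by the most stable kernel compatible with the data.

Let $r$ be the largest integer with $2^{r+1}-1\le n$. Starting from the uniform measure, perform $r+1$ updates on disjoint blocks of sizes $1,2,4,\dots,2^r$. The output is $\hat f_n$.

**Theorem 1** *Let $G$ be a finite group of order $N\ge2$, let $n\ge2$, and put $n_*=n/\log(nN)$. For all probability measures $P,Q$ on $G$, we have $\|\hat f_n-f\|_1\le C\Lambda_{n_*}$ with probability at least $1-1/n$, and*
$$E\|\hat f_n-f\|_1\le C\Lambda_{n_*}.\tag{13}$$
*In particular, $E\|\hat f_n-f\|_1$ is at most $C\sqrt{\log(nN)}$ times each of the following:*

1. *$H_n+n^{-1/2}$, for all $P,Q$;*
2. *$(\Delta_n+n^{-1/2})^{2/3}$, for all $P,Q$;*
3. *$\sqrt\beta\,(\Delta_n+n^{-1/2})$, under the condition in Part 3 of Proposition 1. That condition holds with $\beta=1$ if $P$ and $Q$ are uniform on arbitrary subsets of $G$.*

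*Proof* We first analyze one update with a fixed pilot $v$. Put $\delta=\|v-f\|_1$. Outside an event of probability at most $8N(N+1)e^{-\ell}$, Lemma 2 and its mirror image hold for all $U\in\mathcal U(v)$. We claim that then
$$\|v^+-f\|_1\le\delta/4+C\Lambda_m.\tag{14}$$
If $m<1$, then $\Lambda_m\ge1$ by (4) and there is nothing to prove. So let $m\ge1$.

We have $P\in\mathcal P$ and $Q\in\mathcal Q$. Consequently $\|(P_k-P)*\hat Q\|_1\le D(\hat Q)\le D(Q)$. Since also $P_k\in\mathcal P$,
$$\|v^+-f\|_1\le\max_{Q'\in\mathcal Q}\|P*(Q-Q')\|_1+2\max_{P'\in\mathcal P}\|(P-P')*Q\|_1.\tag{15}$$
The two maxima are mirror images of each other, so it suffices to bound the second. By (6), (7) and the triangle inequality, every $P'\in\mathcal P$ satisfies (9) for all $U\in\mathcal U(v)$.

Let $\Phi$ be normalized, and put
$$F=F_m(\Phi\circ f),\qquad\eta=\frac F{F+\delta},\qquad\tau=\eta\,\Phi\circ v,\qquad\sigma=\Phi\circ f+\tau .$$
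Since $\Phi$ is nondecreasing and $\Phi(0)=0$, the sets $\{\tau>t\}$, $t>0$, belong to $\mathcal U(v)$. Thus Lemma 3 applies. Clearly $T_m(\sigma)\le F$, and the Lipschitz property of $\Phi$ gives
$$\|\sigma\|_1\le F+\eta(F+\delta)=2F.$$
The set $\{v<f/2\}$ has $f$-measure at most $2\|(f-v)_+\|_1=\delta$, and off this set $\tau\ge(\eta/2)\Phi\circ f$. Moreover $1/m\le2F$ by (4). Hence
$$T_m(\tau)+1/m\le2F/\eta+\delta+2F\le4(F+\delta).$$
By Lemma 3 and (15),
$$\|v^+-f\|_1\le C\sqrt{F(F+\delta)}\le\delta/4+C'F.$$
Taking the infimum over $\Phi$ proves (14).

We now iterate. Each pilot is independent of the block used to update it. So (14) holds at all $r+1\le n$ stages, except with probability at most
$$8nN(N+1)(nN)^{-4}\le1/n.$$
Let $m_i=2^i/\ell$. Since $2^r>n/4$, (4) gives $\Lambda_{m_i}\le4\cdot2^{(r-i)/2}\Lambda_{n_*}$. The initial error is at most $2$, and therefore
$$\|\hat f_n-f\|_1\le2\cdot4^{-r-1}+C\sum_{i=0}^r4^{i-r}2^{(r-i)/2}\Lambda_{n_*}\le\frac8{n^2}+C'\Lambda_{n_*}.$$
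Because $\Lambda_{n_*}\ge n^{-1/2}$ and the error never exceeds $2$, this proves the first assertion and (13). Finally, $\Lambda_{n_*}\le\sqrt{\log(nN)}\,\Lambda_n$ by (4), so Proposition 1 gives the three remaining statements. □

The logarithm is a real cost of not knowing either measure.

**Proposition 2** *Let $G=\mathbb Z_2^D$ with $D\ge6$, and let $n=\lfloor D/2\rfloor-1$. Let $P=Q$ be uniform on an unknown subgroup of index two. Then $H_n=\Delta_n=0$, but every estimator of $f$ has maximal total variation risk at least $1/2$. Consequently, $\sqrt{\log(nN)}$ cannot be replaced by a factor of smaller order in Parts 1 and 3 of Theorem 1.*

*Proof* Both oracle estimators equal $f=P$. Put the uniform prior on the subgroups of index two. The $2n$ observations span a subspace of codimension at least two. The posterior is therefore uniform on at least three subgroups, whose uniform measures are at mutual distance $1$. Any estimate has average distance at least $1/2$ from them. The last assertion follows because $n\asymp\log(nN)$ here. □

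**Remark 1** (Other Sampling Schemes and Operations) The proof of Theorem 1 only needs the pairs $(Y_i,Z_i)$ to be i.i.d. with marginals $P$ and $Q$. Taking $Y_i=Z_i$ covers the estimation of $P*P$ from one sample. Associativity was never used either. The theorem therefore holds for the law of $g(Y,Z)$ whenever $g:G\times G\to G$ is a bijection in each variable separately.

**Remark 2** (The Remaining Gap) By (3), exponent $1$ in Part 2 would follow if $\Phi\circ f$ could be replaced by an arbitrary profile $\sigma$. The proof does not give this, because the level sets of $f$ are the only ones that the iteration learns.

## 4 Some Applications

### 4.1 Product Sets and Mutual Information

**Example 1** (Uniform measures) Let $P$ and $Q$ be uniform on unknown sets $A,B\subset G$ with $|AB|\le K\min(|A|,|B|)$. By (5) and Cauchy–Schwarz, $\Lambda_k\le3\sqrt{K/k}$. Hence
$$E\|\hat f_n-f\|_1\le C\sqrt{K\log(nN)/n}.$$
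No structure theory of such sets is needed, and their sizes enter only through $K$. In contrast, the support of $P_n*Q_n$ has $f$-measure at most $n^2/\max(|A|,|B|)$.

For general measures, the role of $K$ is played by
$$J=\frac{\max\{P(Y),Q(Z)\}}{f(X)}.$$
Here $Q(Z)/f(X)$ is the likelihood ratio of the law of $(Y,X)$ to the product of its marginals, and $P(Y)/f(X)$ is the same for $(Z,X)$. Let $\pi:(0,\infty)\to[0,1]$ be nonincreasing and equal to $1$ on $(0,4]$. Define
$$\mathcal C(\pi)=\{(P,Q):\Pr(J\ge t)\le\pi(t)\text{ for all }t\},\qquad\rho_n(\pi)=\sup_t\min\big\{\pi(t),\sqrt{t\pi(t)/n}\big\}.$$

**Theorem 2** *Let $n\ge2$.*

1. *On every finite group, $E\|\hat f_n-f\|_1\le C\log(nN)\,\rho_n(\pi)$ for all $(P,Q)\in\mathcal C(\pi)$.*
2. *If $N\ge n$ is a power of two, there is a measure $Q$ such that*
$$\inf_{\tilde f}\ \sup_{P:\,(P,Q)\in\mathcal C(\pi)}E\|\tilde f-f\|_1\ge c\,\rho_n(\pi),$$
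*the infimum being over all estimators, including those that use $Q$.*

*Proof* Write $\rho=\rho_n(\pi)$, so that $n^{-1/2}\le\rho\le1$ and $\pi(t)\le\rho+\min\{1,n\rho^2/t\}$. For $\epsilon=\rho\log(nN)$ we have $n_*\epsilon=n\rho$, and
$$F_{n_*}(\epsilon f)\le\epsilon+\frac2{n\rho}\int_0^{n\rho}\pi(t)\,dt\le\epsilon+2\rho\,(2+\log(1/\rho)).$$
Part 1 follows from (13).

For Part 2, choose $t\ge4$ at which the minimum defining $\rho$ is at least $\rho/2$. Put $w=\pi(t)/2$, and let $M\ge2$ be the largest power of two not exceeding $\min\{n,t/(4w)\}$. The group has a subgroup $H$ of index $M$. With $u_G,u_H$ the uniform measures, let
$$Q=(1-w)u_G+wu_H.$$
Consider measures $P$ that are constant on the cosets $yH$ and satisfy $1/2\le NP\le3/2$. For these, $f=(1-w)u_G+wP$. Thus $J\le3$ if $Z\notin H$, and always $J\le\max\{3,2+2wM\}\le t$. If $wM\le1$, then $J\le4$. Otherwise, $\Pr(Z\in H)\le w+1/M\le\pi(t)$. In both cases $(P,Q)\in\mathcal C(\pi)$.

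Pair the cosets, and give the members of the $i$th pair the masses $(1\pm a\varepsilon_i)/M$, where $\varepsilon_i\in\{-1,1\}$ and $a=\frac14\sqrt{M/n}$. Changing one sign changes $f$ only on that pair, by $4wa/M$ in total variation. The Kullback–Leibler divergence between the corresponding laws of the data is at most $9na^2/M<1$. Assouad's lemma ([16], Theorem 2.12) now gives a risk of at least $cwa$. Since $M\ge\frac12\min\{n,t/(4w)\}$, this is at least $c'\min\{w,\sqrt{wt/n}\}\ge c''\rho$. □

For $1<\alpha<\infty$, let
$$I_\alpha(Y;X)=\frac1{\alpha-1}\log E\big(Q(Z)/f(X)\big)^{\alpha-1}$$
be the Rényi mutual information, and let $I_1$ be Shannon's. Denote by $\mathcal R_\alpha$ the minimax total variation risk over all pairs with $\max\{I_\alpha(Y;X),I_\alpha(Z;X)\}\le\log K$.

**Corollary 1** *Let $8\le K\le n$ and $n_*\ge2$. For $\alpha>1$, put $\gamma=\min\{1/2,1-1/\alpha\}$. Then*
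$$c_\alpha(K/n)^\gamma\le\mathcal R_\alpha\le C(K/n_*)^\gamma,\qquad c\,\frac{\log K}{\log n}\le\mathcal R_1\le C\,\frac{\log K}{\log n_*}.$$
*The upper bounds hold on every finite group and are all attained by $\hat f_n$. The lower bounds hold if $N\ge n$ is a power of two.*

*Proof* For $1<\alpha\le2$, we have $F_k(\epsilon f)\le\epsilon+2(K/(k\epsilon))^{\alpha-1}$. Take $\epsilon=(K/k)^\gamma$ and $k=n_*$. The case $\alpha>2$ follows from $I_2\le I_\alpha$.

For $\alpha=1$, the ratio $\iota=Q(Z)/f(X)$ satisfies $E\iota^{-1}\le1$, so $E\log_+\iota\le1+\log K$. Hence
$$T_k(k^{-1/2}f)\le k^{-1/4}+\Pr(\iota>k^{1/4})\le k^{-1/4}+\frac{4(1+\log K)}{\log k},$$
and likewise for $T_k'$.

For the lower bounds, let $\pi=1$ on $(0,4]$ and $\pi(t)=w1\{t\le L\}$ for $t>4$. Then $\rho_n(\pi)\ge\min\{w,\sqrt{wL/n}\}$. On $\mathcal C(\pi)$ we have $EJ^{\alpha-1}\le4^{\alpha-1}+wL^{\alpha-1}$ and, if $L\ge4$, also $J\le L$ and $E\log J\le\log4+w\log L$. So $\mathcal C(\pi)$ lies in the class in question for the following choices:

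- if $\alpha\ge2$, take $w=1$ and $L=K$;
- if $1<\alpha<2$, take $w^\alpha=(1-2^{1-\alpha})(K/n)^{\alpha-1}$ and $L=wn$;
- if $\alpha=1$, take $w=\log(K/4)/\log n$ and $L=n$.

Apply Part 2 of Theorem 2. □

### 4.2 Sums of Independent Random Variables on the Torus

Since $N$ enters only through its logarithm, we can afford a very fine discretization of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Laws on $\mathbb R^d$ supported in a known cube reduce to this case by rescaling.

Suppose first that $Y$ and $Z$ have densities $p$ and $q$, and let $f=p*q$. Define $F_k,\Lambda_k,H_k,\Delta_k$ as before, with densities in place of point masses and integrals in place of sums. The proofs in Sect. 2.1 apply unchanged. Put
$$\omega(h)=\max_{g\in\{p,q\}}\ \sup_{|u|_\infty\le h}\|g(\cdot+u)-g\|_1 .$$

Fix an integer $M\ge2$ and let $h=1/M$. Round each observation $y$ down to the corner $y^*$ of its grid cell of side $h$. Apply the estimator of Sect. 3 on $\mathbb Z_M^d$, and spread the mass of each grid point uniformly over its cell. Call the resulting density $\hat f_{n,M}$.

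**Theorem 3** *With $n_*=n/\log(nM^d)$, for all densities $p,q$ on $\mathbb T^d$ and $n\ge2$,*
$$E\|\hat f_{n,M}-f\|_1\le C\Lambda_{n_*}+C2^dn\,\omega(1/M).$$
*In particular, if $\omega(h)\le Lh^t$ for some $t>0$ and $M=\lceil n^{2/t}\rceil$, then*
$$E\|\hat f_{n,M}-f\|_1\le C(d,t,L)\sqrt{\log n}\,\big(H_n+n^{-1/2}\big).$$

*Proof* Let $\bar q$ be obtained by averaging $q$ over each cell. Then $\|\bar q-q\|_1\le2^d\omega(h)$, so for every $y$,
$$\|\bar q(\cdot-y^*)-q(\cdot-y)\|_1\le\epsilon:=(2^d+1)\,\omega(h).$$
If $f^h$ is the convolution of the two rounded laws, its step density is $\bar f=\int p(y)\,\bar q(\cdot-y^*)\,dy$. Hence $\|\bar f-f\|_1\le\epsilon$.

Let $\psi(a,s)=\min\{a,a^2/s\}$, with $\psi(a,0)=a$. This function is homogeneous of degree one, $2$-Lipschitz in $a$ and $1$-Lipschitz in $s$. For normalized $\Phi$,
$$T_k(\Phi\circ f)=\iint p(y)\,\psi\big(q(x-y),\,k\Phi(f(x))\big)\,dx\,dy .$$
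In the discrete problem, use the concave function $u\mapsto h^d\Phi(h^{-d}u)$. The resulting value of $T_k$ is the same integral with $\bar q(x-y^*)$ and $\bar f(x)$ in place of $q(x-y)$ and $f(x)$. The two values therefore differ by at most $(2+k)\epsilon$. The same is true of $T_k'$, and the norms of the two profiles differ by at most $\epsilon$.

It follows that the discrete $\Lambda_{n_*}$ is at most $3\Lambda_{n_*}+Cn\epsilon$, and (13) gives the first assertion. The second follows from (4) and Proposition 1. □

For example, suppose in addition that $p,q\in L^\alpha$ with $1<\alpha\le2$. A constant profile $u$ has
$$F_k(u)\le u+(\|p\|_\alpha^\alpha+\|q\|_\alpha^\alpha)(ku)^{1-\alpha}.$$
With $\omega(h)\le Lh^t$, the first bound in Theorem 3 gives the rate $((\log n)/n)^{1-1/\alpha}$, whatever $t>0$ and $d$ may be.

Finally, the summands need not have densities at all.

**Proposition 3** *Let $0<\kappa\le d$ and $0<t\le1$. Suppose that $P$ and $Q$ give mass at most $Ls^{d-\kappa}$ to every cube of side $s\le1$ in $\mathbb T^d$. Suppose also that $P*Q$ has a density $f$ with $\|f(\cdot+u)-f\|_1\le L|u|_\infty^t$ for all $u$. Then there is an estimator $\tilde f_n$, depending on $t$ and $\kappa$, such that*
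$$E\|\tilde f_n-f\|_1\le C(d,t,\kappa,L)\Big(\frac{\log n}n\Big)^{t/(2t+\kappa)} .$$

*Proof* Add independent noise, uniform on $[0,s]^d$, to every observation. The new summands have densities bounded by $Ls^{-\kappa}$, with $\omega(h)\le2dh/s$. Their convolution is within $L(2s)^t$ of $f$ in $L^1$. For the new pair, a constant profile shows that $\Lambda_k\le3\sqrt{Ls^{-\kappa}/k}$. Apply Theorem 3 with $s=((\log n)/n)^{1/(2t+\kappa)}$ and $M=\lceil n^2/s\rceil$. □

For instance, if the summands have bounded densities on unknown compact smooth hypersurfaces and $f$ is as in the proposition, then $\kappa=1$ and the one-dimensional rate holds in every dimension.

For integer $\kappa$ and large $L$, the exponent cannot be improved. To see this, let $P$ be Haar measure on $\{0\}\times\mathbb T^{d-\kappa}$, and let $Q$ have a bounded $t$-Hölder density depending only on the first $\kappa$ coordinates. Then $P*Q=Q$, and the classical lower bound $n^{-t/(2t+\kappa)}$ for density estimation in dimension $\kappa$ applies.
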